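# ON THE FAILURE OF SIMPLE CUTS ON OPEN SETS OF LINEAR PROGRAMS WITH LINEAR COMPLEMENTARITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that generic data do not make the pure simple-cut method converge for a linear program with linear complementarity constraints (LPCC). The method repeatedly solves the linear relaxation and adds a disjunctive cut read from the optimal tableau. For every $\varepsilon\in(0,1)$ we construct a nonempty open set, in the space of all problem data, of solvable LPCCs with ten variables and one complementarity constraint on which the method never stops and closes at most the fraction $\varepsilon$ of the initial gap. This holds for every tie-breaking rule, and it persists if the cuts are weakened by small relative errors. The set contains mixed 0-1 programs with one binary variable, for which the cuts are Gomory's mixed-integer cuts. In the construction, the choice of optimal basis acts as a feedback controller that turns the cuts parallel to the perturbed objective. We deduce that one mixed 0-1 feasible region can defeat the method for all but an arbitrarily small fraction of objective directions. For exact cuts, we also obtain open sets of failure among LPCCs with a positive definite complementarity matrix and no coupling constraints.

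**1. Introduction.** The cheapest way to strengthen the linear programming (LP) relaxation of an LPCC is to read a cut from the two tableau rows of a violated complementary pair. Such cuts go back to Ibaraki [12] and are intersection cuts in the sense of Balas [2]. They were used for bilevel programs in [1] and in the branch-and-cut code of [18]. Hu, Mitchell, Pang, Bennett, and Kunapuli [11], who call them *simple cuts* following [1], generate them one at a time as a pre-processor for a logical Benders algorithm, and report that this is very effective on random problems. For the pair $0\le y\perp 1-y\ge0$ with continuous nonbasic variables, the simple cut is Gomory's mixed-integer cut [9]. It is natural to ask whether the pre-processor, left to run, approaches the optimal value, at least when the data are generic.

The convergence of pure cutting-plane methods has a long history. Gomory's finiteness theorem [9] requires an integer-constrained objective value. The finite methods of Jeroslow [13] and of Balas, Ceria, and Cornuéjols [3] take their cuts from auxiliary LPs. In the 0-1 case these cuts correspond to bases that need be neither optimal nor feasible [4]. Cook, Kannan, and Schrijver [8] gave a mixed-integer program that no finite sequence of split cuts solves, but that obstruction disappears when the optimal solution is unique [14, Theorem 4]. The work closest to ours consists of examples of nonconvergence for disjunctive programs [16], reverse convex programs [10], and programs with general integer variables [15], [5, Remark 19]. These examples are individual instances. We know of no earlier result in which cuts from the optimal tableau fail on an open set of LPCCs or of mixed 0-1 programs.

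There is good reason to expect that no such set exists. With one complementarity constraint and a bounded relaxation, the method can fail only if its bases approach dual degeneracy. Moreover, a given failing sequence of bases is optimal only for objectives in a hyperplane (Proposition 2.1). Thus no periodic or self-similar pattern of bases survives a random perturbation of the objective. Dual degeneracy is a known practical obstacle for pure cutting-plane methods [19], and perturbation is the usual cure for degeneracy.

We prove that this expectation is wrong. Theorem 5.2 gives an open set of LPCCs, with ten variables and one complementarity constraint, on which the method closes an arbitrarily small part of the gap. All the data, including the objective, may vary independently. Random perturbation of the data, which makes a simplex method polynomial in expectation [17], therefore does not even make this method converge almost surely. The open set is small, and we make no claim about typical instances. The result does not affect the algorithm of [11], which uses only finitely many simple cuts.

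The construction begins with a sequence of cuts that become parallel to the objective at a geometric rate. Measured on the scale of the current cut, a perturbation of the objective is a tilt that grows at the same rate. We arrange that every fourth LP chooses between the two ends of a short edge, according to the sign of one component of the tilt. The next three cuts convert this choice into a correction of that component. The method thereby drives itself toward dual degeneracy, along a sequence of bases that depends on the perturbation. Stabilizing a weakly unstable linear system by coarse measurements is a familiar idea in quantized control [6] and in analog-to-digital conversion [7]. Our contribution is to realize it within the cutting-plane method, using finitely many fixed constraints.

Section 2 defines the method and relates its failure to dual degeneracy. Section 3 derives a formula for the cuts and introduces a reference sequence. Section 4 builds the feedback mechanism, and Section 5 proves the main theorem. Section 6 treats random objectives and positive definite problems, and ends with some concluding remarks.

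**2. Preliminary Discussion.** With $x\in\Re^n$, $y\in\Re^m$, and $k$ side constraints, the LPCC is

$$
\begin{array}{ll}
\text{minimize} & c^Tx+d^Ty\\
\text{subject to} & Ax+By\ge f\\
\text{and} & 0\le y\ \perp\ w\equiv q+Nx+My\ge 0 .
\end{array}\tag{2.1}
$$

Its *data* are $(c,d,A,B,f,q,N,M)$, and its optimal value is $\mathrm{LPCC}_{\min}$. Its *relaxation* omits the orthogonality condition.

A *basis* of an LP in these variables is a set of $n+m$ constraints whose slacks $s_j$ form an affine coordinate system. The *vertex* of the basis is the point $s=0$. In these coordinates the objective is a constant plus $\sum_j\pi_js_j$, and we call the $\pi_j$ the *multipliers*. The basis is *optimal* if its vertex is feasible and $\pi\ge0$.

Suppose that $w_i=\bar w-\sum_ja_js_j$ and $y_i=\bar y-\sum_jb_js_j$ with $\bar w,\bar y>0$. The *simple cut* [11, (4.2)] is

$$
\sum_j\chi_js_j\ge1,\qquad \chi_j\equiv\max\left(0,\ a_j/\bar w,\ b_j/\bar y\right).\tag{2.2}
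$$

It holds wherever $s\ge0$ and $y_iw_i=0$. It is unaffected by affine changes of variables and by positive scaling of the constraints.

**The simple-cut method.** Start with the relaxation, and repeat the following steps for $t=0,1,2,\dots$

*Step 1.* Find an optimal basis of the current LP, and let $z_t$ be the optimal value. Stop if there is no such basis, or if its vertex is feasible to (2.1).

*Step 2.* Add the cut (2.2) for a violated pair. Optionally, discard earlier cuts that are slack at the current vertex.

A *run* is any execution of the method, with arbitrary choices in both steps. In a *$\zeta$-run*, each coefficient $\chi_j$ of each cut may also be multiplied by an arbitrary factor in $[1,1+\zeta]$.

For $\varepsilon\in(0,1)$, we call an LPCC *$\varepsilon$-stalling* if it has an optimal solution, $z_0<\mathrm{LPCC}_{\min}$, and every run is infinite and satisfies

$$
z_t-z_0\le\varepsilon\,(\mathrm{LPCC}_{\min}-z_0)\quad\text{for all }t.\tag{2.3}
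$$

**2.1. Failure and dual degeneracy.** Let $r_t$ be the radius of the largest ball around $(c,d)$ on which the $t$-th basis remains optimal.

**PROPOSITION 2.1.** Suppose that $m=1$ and that the relaxation has a bounded feasible region. Consider an infinite run, and let $y^t,w^t$ be the values of $y,w$ at its $t$-th vertex. Put $L\equiv\max(1,\|\nabla w\|)$.

(a) $z_{t+1}-z_t\ge r_t\min(y^t,w^t)/L$.

(b) If $\sum_tr_t=\infty$, then $z_t\to\mathrm{LPCC}_{\min}$.

(c) If $z_t\not\to\mathrm{LPCC}_{\min}$, then the objectives for which all bases of this run are optimal lie in a hyperplane.

*Proof.* Let $D_j$ be the direction in which $s_j$ increases at unit rate and the other slacks of the basis are constant. Then $\pi_j\ge r_t\|D_j\|$ and $\chi_j\le L\|D_j\|/\min(y^t,w^t)$. The next vertex satisfies $s\ge0$ and (2.2), which gives (a).

The $z_t$ are bounded. Hence $\sum_t r_t=\infty$ forces $\liminf_t\min(y^t,w^t)=0$. Some accumulation point of the vertices is then feasible to (2.1), and its objective value is $\lim_t z_t\le\mathrm{LPCC}_{\min}$. This proves (b).

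The bases determine the cuts and vertices without reference to the objective, and the objectives in (c) form a convex cone. If this cone had an interior point, then (a), applied to that point, would give $\min(y^t,w^t)\to0$. The argument for (b) would then give convergence for the original objective. $\square$

Thus, for fixed constraints, failure on an open set of objectives requires uncountably many different sequences of bases.

**3. Floors and Walls.** Until Section 6 we take $m=1$, and in Sections 3 and 4 we take $w=1-y$. We write the variables as $(\xi,z)$, where $z$ is the objective and $y$ is an affine function of $\xi$. Let $\mathcal A$ be the space of affine functions of $\xi$, with a fixed norm.

For $h,F\in\mathcal A$, the *floor* $h$ is the constraint $z+h(\xi)\ge0$, and the *wall* $F$ is the constraint $F(\xi)\ge0$. A *positive combination* of a set is a linear combination in which every member has a positive coefficient.

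**PROPOSITION 3.1.** Let $\{p,\bar p\}=\{y,1-y\}$. Let $\mathcal F$ and $\mathcal G$ be disjoint sets of walls that, together with $p$ and $\bar p$, are linearly independent and span $\mathcal A$. Suppose that two floors satisfy

$$
h'-h''=Q-P+\alpha p-\bar\alpha\bar p,\qquad P\in\operatorname{cone}\mathcal F,\quad Q\in\operatorname{cone}\mathcal G,\quad \alpha,\bar\alpha>0.\tag{3.1}
$$

Then these floors and walls form a basis, $0<y<1$ at its vertex, and its simple cut is the floor

$$
h=h'+P-\alpha p=h''+Q-\bar\alpha\bar p .
$$

Equivalently, $h$ is the unique element of $\mathcal A$ such that

$$
h-h'\in U\equiv\operatorname{span}(\mathcal F,p),\qquad h-h''\in V\equiv\operatorname{span}(\mathcal G,\bar p).\tag{3.2}
$$

*Proof.* The functions $S'\equiv z+h'+P$ and $S''\equiv z+h''+Q$ are nonnegative combinations of disjoint sets of slacks. By (3.1) and $p+\bar p=1$,

$$
p=\frac{\bar\alpha+S'-S''}{\alpha+\bar\alpha},\qquad \bar p=\frac{\alpha-S'+S''}{\alpha+\bar\alpha}.
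$$

So the span of the slacks and the constant $1$ contains $p$ and $\bar p$, hence $\mathcal A$, hence $z$. Counting dimensions shows that the constraints form a basis.

The two displayed rows give the cut $S'/\alpha+S''/\bar\alpha\ge1$. Since $z+h=S'-\alpha p=S''-\bar\alpha\bar p$, we have

$$
S'/\alpha+S''/\bar\alpha-1=(1/\alpha+1/\bar\alpha)(z+h).
$$

Uniqueness in (3.2) follows from $U\cap V=\{0\}$. $\square$

In particular, adding the same function to $h'$ and $h''$ adds it to $h$.

**3.1. A numerical example.** This example illustrates Propositions 2.1 and 3.1 and is not used later. Let $\xi=(x_0,\dots,x_3)$ range over the hyperplane $\sum_jx_j=1$, with indices taken modulo 4. Put

$$
\begin{aligned}
y&=(2x_0+x_1+2x_2+x_3)/3,& h_t&=2^{-t}(2x_t+10x_{t+1}+5x_{t+2}+5x_{t+3}),\\
F_t&=9x_{t+1}+13x_{t+2}+10x_{t+3},& G_t&=26x_{t+1}+15x_{t+2}+x_{t+3}.
\end{aligned}
$$

Minimize $z$ subject to the floors $h_{-1}$ and $h_{-2}$, the eight walls $F_t$ and $G_t$, the bounds $|x_j|\le2$ and $z\le2$, and $0\le y\perp1-y\ge0$.

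With $p=y$ for even $t$ and $p=1-y$ for odd $t$, comparing coefficients gives

$$
h_t=h_{t-1}+2^{-t}(F_t-27p)=h_{t-2}+2^{-t}(G_t-54\bar p),
$$

$$
135\,(z+20\cdot2^{-t})=104(z+h_{t-1})+31(z+h_{t-2})+2^{-t}(104F_t+4G_t).
$$

At the unit vector with $x_t=1$, and with $z=-20\cdot2^{-t}$, the four constraints on the right are tight. All other original constraints and all older floors are slack. By induction, the $t$-th cut is $h_t$, and $z_t=-20\cdot2^{-t}\to0$.

The point $\xi=(-\tfrac12,1,-\tfrac12,1)$, $z=1$ is feasible. On the other hand, the identities

$$
5h_{-1}=156y-2G_1-2,\qquad 5h_{-2}=312(1-y)-4G_0-4
$$

show that $\mathrm{LPCC}_{\min}\ge2/5$. So the method fails. By Proposition 2.1(c), however, almost every perturbation of the objective leaves this sequence of bases.

**3.2. The reference sequence.** From now on $\xi=(x,y)\in\Re^8\times\Re$, so that $\dim\mathcal A=10$. Set

$$
\rho\equiv0.99,\qquad Z\equiv99/\rho^2=100+1/\rho,\qquad \alpha\equiv5+2/\rho .
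$$

Split $\Re^8$ into four coordinate planes $E_0,\dots,E_3$, and fix unit vectors $o_j\in E_j$. Choose distinct unit vectors $v_0,\dots,v_{35}$, with $v_t\in E_{t\bmod4}$ close to $o_{t\bmod 4}$, and extend them to all integers $t$ with period 36. Define

$$
\phi_t\equiv v_t^Tx,\qquad \xi_t\equiv(v_t,\tfrac12),\qquad \xi^\circ\equiv\big(200(o_0+o_1+o_2+o_3),\,0\big).
$$

Let $p_t=y$ for even $t$ and $p_t=1-y$ for odd $t$. Let $\bar p_t\equiv1-p_t=p_{t-1}$. Put

$$
H_t\equiv99+\phi_{t+1}-\tfrac32\phi_t,\qquad H_t'\equiv H_{t-1}/\rho,\qquad H_t''\equiv H_{t-2}/\rho^2,
$$

$$
P_t\equiv H_t-H'_t+\alpha p_t,\qquad Q_t\equiv H_t-H''_t+\alpha\bar p_t,\qquad R_t\equiv Z-\tfrac12(H_t'+H_t'').
$$

The $t$-th cut is meant to resemble $\rho^tH_t$. On its scale, the two preceding cuts are $H'_t$ and $H''_t$. By definition,

$$
H_t'-H_t''=Q_t-P_t+\alpha p_t-\alpha\bar p_t,\tag{3.3}
$$

$$
z+Z=\tfrac12(z+H_t')+\tfrac12(z+H_t'')+R_t.\tag{3.4}
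$$

Let $\mathcal A_t\equiv\{F\in\mathcal A:F(\xi_t)=0\}$. Let $\Omega_t$ consist of those $F\in\mathcal A_t$ that are positive at $\xi^\circ$ and at every $\xi_s\ne\xi_t$. This is an open convex cone in $\mathcal A_t$.

**PROPOSITION 3.2.** If the $v_t$ are close enough to the $o_j$, then the following hold for all $t$.

(a) $H_t'(\xi_t)=H_t''(\xi_t)=Z$, and $P_t,Q_t,R_t\in\Omega_t$.

(b) The functions $P_t,Q_t,R_t,p_t,\bar p_t$ are linearly independent, and they span $\mathcal H_t\equiv\operatorname{span}(H_t,H_{t-1},H_{t-2},y,1)$.

(c) $H_{t-3}(\xi_t)=99>\rho^3Z$, and $H_s(\xi_t)\ge97.5>\rho^4Z$ for every $s$.

*Proof.* Every $\phi_t(\xi_s)$ lies in $[0,1]$. It is $0$ if $s\not\equiv t\pmod4$, and it is $1$ exactly when $\xi_s=\xi_t$. This gives (c) and the first part of (a).

On the hyperplane $y=\frac12$ we have

$$
\begin{aligned}
P_t&=(\tfrac32+\rho^{-1})(1-\phi_t)+\phi_{t+1}+\tfrac32\rho^{-1}\phi_{t-1},\\
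Q_t&=\tfrac32(1-\phi_t)+\phi_{t+1}-\rho^{-2}\phi_{t-1}+\tfrac32\rho^{-2}\phi_{t-2},\\
2R_t&=\rho^{-1}(1-\phi_t)+(\tfrac32\rho-1)\rho^{-2}\phi_{t-1}+\tfrac32\rho^{-2}\phi_{t-2}.
\end{aligned}
$$

All three vanish at $\xi_t$ and are positive at every other $\xi_s$. For $Q_t$, use $\rho^{-2}<\frac32$ and the fact that $\phi_{t-1}(\xi_s)>0$ implies $\phi_t(\xi_s)=0$.

If each $v_t$ were equal to $o_{t\bmod4}$, then every $H_t(\xi^\circ)$ would be $-1$, so $P_t,Q_t,R_t$ would be positive at $\xi^\circ$. This persists for nearby $v_t$.

Finally, (b) holds because $\phi_{t-2},\dots,\phi_{t+1}$ depend on four different planes. $\square$

Fix such $v_t$. Fix also $\lambda>0$ so small that $\widetilde R_t\equiv R_t-\lambda(P_t+Q_t)\in\Omega_t$ for all $t$. The next result lets us prescribe the subspaces in (3.2).

**PROPOSITION 3.3.** Let $U,V$ be subspaces of $\mathcal A$ with $U\cap V=\{0\}$, $\ P_t,p_t\in U$, and $Q_t,\widetilde R_t,\bar p_t\in V$. There are sets $\mathcal F,\mathcal G\subset\Omega_t$ such that:

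(a) $\mathcal F\cup\{p_t\}$ and $\mathcal G\cup\{\bar p_t\}$ are linearly independent and span $U$ and $V$, respectively;

(b) $P_t$, $Q_t$, and $R_t$ are positive combinations of $\mathcal F$, $\mathcal G$, and $\mathcal F\cup\mathcal G$, respectively.

*Proof.* Extend $P_t$ by $F_1,\dots,F_a$ to a linear basis of $U\cap\mathcal A_t$. Extend $Q_t,\widetilde R_t$ by $G_1,\dots,G_b$ to a linear basis of $V\cap\mathcal A_t$. For $\mu>0$, put $\widetilde Q\equiv Q_t-\mu\widetilde R_t$ and

$$
\mathcal F\equiv\{P_t+\mu F_j\}_{j\le a}\cup\{P_t-\mu\textstyle\sum_jF_j\},\qquad
\mathcal G\equiv\{\widetilde Q+\mu G_j\}_{j\le b}\cup\{\widetilde Q-\mu\sum_jG_j,\ \widetilde R_t\}.
$$

These sets lie in $\Omega_t$ for small $\mu$. The average of $\mathcal F$ is $P_t$, and the average of $\mathcal G\setminus\{\widetilde R_t\}$ is $\widetilde Q$. Both statements now follow, since $p_t,\bar p_t\notin\mathcal A_t$ and $R_t=\widetilde R_t+\lambda P_t+\lambda Q_t$. $\square$

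**4. The Feedback Mechanism.** *Round* $i$ consists of the iterations $4i,\dots,4i+3$. We define the objects below for $i=0,\dots,8$ and extend them with period 9. Each round has a direction along which the tilt is measured, a function that records the outcome, and a correction.

*Directions.* For $i\le7$, exactly one of $v_{4i-2},\dots,v_{4i+1}$ lies in $E_{i\bmod4}$. Let $u_i$ be a unit vector in that plane perpendicular to it. Then $u_i$ and $u_{i+4}$ are not parallel for $i\le 3$, so $u_0,\dots,u_7$ span $\Re^8$. Take $u_8\ne0$ orthogonal to $v_{30},\dots,v_{33}$, and scale it so that it lies outside the affine hull of $u_0,\dots,u_7$.

Thus each $u_i$ is orthogonal to $v_{4i-2},\dots,v_{4i+1}$. For every $\omega>0$, the nine vectors $\bar u_i\equiv(u_i,\omega)$ span $\Re^9$.

*Records.* Let $t=4i$. Choose $g_i\in\Omega_t$, independent of $y$, with slope $1$ along $u_i$, such that $g_i\notin\mathcal H_{t+1}\cup\mathcal H_{t+2}$. To find one, add a large multiple of $R_t$ to $u_i^T(x-v_t)/\|u_i\|^2$. Then perturb the gradient slightly to avoid two 3-dimensional subspaces of $\Re^8$, keeping the value $0$ at $v_t$, and rescale.

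Fix $K>0$ such that $KQ_{4i}-g_i\in\Omega_{4i}$ for all $i$.

*Corrections.* Let the linear functions $\psi_i^0(x)+\nu_iy$ be dual to the nine vectors $(u_j,1)$. Perturb the $\psi_i^0$ slightly so that $\psi_i^0\notin\mathcal H_{4i+1}+\operatorname{span}(g_i)$. The linear functions $\psi_i\equiv\psi_i^0+\nu_iy/\omega$ then satisfy, for every $\omega>0$,

$$
|\psi_i(\bar u_i)-1|\le0.005,\qquad |\psi_i(\bar u_j)|\le0.005\quad (j\not\equiv i \bmod 9).\tag{4.1}
$$

**4.1. The walls.** The walls depend on three small positive parameters $\omega,\gamma,\eta$. Fix a round, put $t=4i$, and drop the index $i$.

*Iteration $t$.* The functions that are constant along $(u,0)$ form a 9-dimensional space containing $\mathcal H_t$. Within it, let $V$ be a complement of $U=\operatorname{span}(P_t,p_t)$ that contains $Q_t,\widetilde R_t,\bar p_t$. Proposition 3.3 yields seven functions, with $\mathcal F=\{P_t\}$. Apply to them the linear map

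$$
F\mapsto F^\omega\equiv F-\omega\,(\partial F/\partial y)\,g .
$$

The resulting seven *common walls* vanish on the line through $\xi_t$ with direction $\bar u$. Since $p_t=y$, we have $P_t^\omega=P_t-\alpha\omega g$ and $Q_t^\omega=Q_t+\alpha\omega g$. We add two *end walls*,

$$
G^-\equiv\eta+g,\qquad G^+\equiv\eta-g+KQ_t^\omega .
$$

They cut this line down to the segment with ends $\xi_t\pm\eta\bar u$.

*Iterations $s=t+1,t+2,t+3$.* Apply Proposition 3.3 with $U_s\oplus V_s=\mathcal A$ chosen as follows. The choice is possible by Proposition 3.2(b) and the conditions on $g$ and $\psi^0$.

| $s$ | $U_s$ is spanned by | $V_s$ contains |
|---|---|---|
| $t+1$ | $P_s,\ p_s,\ g$ | $Q_s,\ \widetilde R_s,\ \bar p_s,\ \psi^0$ |
| $t+2$ | $P_s,\ p_s$ | $Q_s,\ \widetilde R_s,\ \bar p_s,\ g$ |
| $t+3$ | $P_s,\ p_s$ | $Q_s,\ \widetilde R_s,\ \bar p_s$ |

This gives eight walls $\mathcal F_s\cup\mathcal G_s$ for each $s$, independent of the parameters. Since $\bar p_{t+1}=y$, we have $\psi\in V_{t+1}$.

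We now modify two of these sets. For $s=t+1,t+2$, let $J_s$ be a linear functional on $\mathcal A$ that vanishes on $\mathcal H_s$ and has $J_s(g)=1$. For $s=t+1$, replace each $F\in\mathcal F_s$ by

$$
F-\frac{\gamma}{\alpha\omega}J_s(F)\,\big(\psi-2\psi(\xi_s)\,p_s\big).
$$

For $s=t+2$, do the same to each $F\in\mathcal G_s$, with $\bar p_s$ in place of $p_s$.

These changes are of size $O(\gamma/\omega^2)$. They preserve Proposition 3.3(b), because $J_s$ vanishes on $P_s$, $Q_s$, and $\widetilde R_s$. From now on, $U_s$ and $V_s$ denote the spans (3.2) for the modified walls. Expanding $g$ in the unmodified walls and $p_s$ (respectively $\bar p_s$), and using $J_s(g)=1$, we obtain

$$
\alpha\omega g-\gamma\psi\in U_{t+1}\cap V_{t+2},\qquad \psi\in V_{t+1}.\tag{4.2}
$$

There are $9\cdot33=297$ walls in all. As $\omega$, $\gamma/\omega^2$, and $\eta$ tend to zero, the walls of each iteration $s$ converge to *limiting walls*, all of which lie in $\Omega_s$.

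A *prescribed basis* for an iteration consists of the two most recent floors and the walls of that iteration. At the first iteration of a round it contains only one end wall $G^\beta$, where $\beta=\pm1$.

**4.2. An ideal round.** We first compute the effect of one round without asking whether its bases are optimal. In an *ideal round* we set $\eta=0$, fix $\beta$, and start from the floors

$$
h'=H_t'+e+r,\qquad h''=H_t''+e,\tag{4.3}
$$

where $e,r\in\mathcal A$. We call $e$ the *tilt* and $r$ the *residual*. We generate four cuts from the prescribed bases. After each cut $h$, we replace $(h',h'')$ by $(h/\rho,\,h'/\rho)$.

**PROPOSITION 4.1.** Let $\omega$ and $\gamma/\omega^2$ be sufficiently small, and let $\|r\|$ be sufficiently small given $\omega$.

(a) If $r=0$, the four cuts of the ideal round are

$$
H_t+e-\beta\alpha\omega g\qquad\text{and}\qquad H_{t+j}+\rho^{-j}(e-\beta\gamma\psi),\quad j=1,2,3 .
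$$

(b) In general, the cuts differ from these by linear functions of $r$. The final pair satisfies $h'-h''=(1+\mu)(H'_{t+4}-H''_{t+4})$, where the scalar $\mu$ is linear in $r$.

*Proof.* For $\eta=0$, identity (3.3) takes the two forms

$$
\begin{aligned}
H_t'-H_t''&=Q_t^\omega-\big(P_t^\omega+2\alpha\omega G^-\big)+\alpha p_t-\alpha\bar p_t\\
&=\big((1-2\alpha\omega K)Q_t^\omega+2\alpha\omega G^+\big)-P_t^\omega+\alpha p_t-\alpha\bar p_t .
\end{aligned}
$$

For either $\beta$, the span of the eight walls contains $g$. Hence these walls, together with $p_t$ and $\bar p_t$, span $\mathcal A$. If $0<2\alpha\omega K<1$, both forms are instances of (3.1) with all coefficients positive. So (3.1) persists for small $r$. For $r=0$, Proposition 3.1 gives the first cut in (a).

In each of the next three iterations $s$, the difference $h'-h''$ is close to $H_s'-H_s''$, and the walls are close to the limiting walls. By (3.3) and Proposition 3.3(b), condition (3.1) again holds. It therefore suffices to check (3.2) for the functions $h$ listed in (a). For them,

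$$
\begin{array}{lll}
s=t+1: & h-h'=P_s-\alpha p_s+\beta\rho^{-1}(\alpha\omega g-\gamma\psi), & h-h''=Q_s-\alpha\bar p_s-\beta\rho^{-1}\gamma\psi,\\
s=t+2: & h-h'=P_s-\alpha p_s, & h-h''=Q_s-\alpha\bar p_s+\beta\rho^{-2}(\alpha\omega g-\gamma\psi),\\
s=t+3: & h-h'=P_s-\alpha p_s, & h-h''=Q_s-\alpha\bar p_s .
\end{array}
$$

Thus (4.2) proves (a).

By (3.2), each cut is linear in $(h',h'')$. This gives the first assertion of (b).

For the second assertion, note that $h-h'\in\operatorname{span}(P_{t+2},p_{t+2})$ at iteration $t+2$. Hence $h'-h''\in\operatorname{span}(P_{t+2},\bar p_{t+3})$ at iteration $t+3$. There $h-h'=-\Pi(h'-h'')$, where $\Pi$ is the projection onto $U_{t+3}$ along $V_{t+3}$. Since $\Pi\bar p_{t+3}=0$, the final difference lies on the fixed line spanned by $\Pi P_{t+2}$. By (a), this line contains the nonzero function $H'_{t+4}-H''_{t+4}$. $\square$

Thus an ideal round subtracts $\beta\gamma\psi$ from the tilt and, up to a change of scale, removes the residual.

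**5. The Main Theorem.** Given $\varepsilon\in(0,1)$, fix $\Gamma\ge\max(200,\,2+105/\varepsilon)$ large enough that $2\Gamma+H_0'$ and $2\Gamma+H_0''$ are positive at $\xi^\circ$. The *nominal problem* is

$$
\begin{array}{ll}
\underset{(x,z,y)}{\text{minimize}} & z\\
\text{subject to} & F(\xi)\ge0\ \text{ for each of the 297 walls }F\\
& |x_j|\le201,\quad j=1,\dots,8\\
& \min(z,\,4\Gamma-z)\ \ge\ \max\big(-H_0',\,-H_0'',\,\Gamma(1-4y),\,\Gamma(4y-3)\big)\\
\text{and} & 0\le y\ \perp\ 1-y\ge0 .
\end{array}\tag{5.1}
$$

The third line of constraints stands for eight linear inequalities, so $(n,m,k)=(9,1,321)$. Two of the eight are the initial floors $h_{-1}=H_0'$ and $h_{-2}=H_0''$. The terms $\Gamma(1-4y)$ and $\Gamma(4y-3)$ create the gap. The symmetry $z\mapsto4\Gamma-z$ is needed only in Section 6.

For a problem with nearby data, we take its objective as the coordinate $z$, and we scale the two initial floors so that $z$ has coefficient $1$. The problem is *$\zeta$-close* if all its constraint functions, including $w$, then have coefficients within $\zeta$ of the nominal ones. All problems in some neighborhood of (5.1) are $\zeta$-close. We keep the name "wall" for the perturbed walls, although they may now depend slightly on $z$.

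Let $h_s$ be the floor generated at iteration $s$. We view iteration $t$ in a *frame* $(\sigma_t,\ell_t)$, that is, in the coordinate $\hat z=(z+\ell_t)/\sigma_t$. In this frame, a floor $h$ becomes $(h-\ell_t)/\sigma_t$.

Given $\theta>0$, we call the floors and frames *regular up to $t$* if $\sigma_0=1$, $|\ell_0|\le\theta$, and for $-2\le s<t$,

$$
\Big|\frac{\sigma_{s+1}}{\sigma_s}-\rho\Big|\le\theta,\qquad|\ell_{s+1}-\ell_s|\le\theta\sigma_s,\qquad\Big\|\frac{h_s-\ell_s}{\sigma_s}-H_s\Big\|\le\theta.\tag{5.2}
$$

**PROPOSITION 5.1.** There is $\theta\in(0,0.005)$ with the following property. Let $\omega$, $\gamma/\omega^2$, $\eta$, and $\zeta/\eta$ be sufficiently small, independently of $t$. Suppose that a $\zeta$-run on a $\zeta$-close problem is regular up to $t$ and has retained $h_{t-1}$ and $h_{t-2}$.

(a) The $t$-th LP has an optimal basis, and every optimal basis is a prescribed basis.

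(b) At the vertex of such a basis, $y\ge0.4$, $w\ge0.4$, and $-104\le z\le1$.

(c) The new cut is a floor. In frame $t$, this floor, the multipliers, and the tableau are bounded Lipschitz functions of the ten constraints of the basis, of $w$, and of the error factors. The bounds and Lipschitz constants do not depend on $t$ or on the small parameters.

*Proof.* Take the parameters so small that the walls are within $\theta$ of the limiting walls and $\zeta\le\theta$. The constants in $O(\cdot)$ below do not depend on $s$, $t$, or $\theta$.

By (5.2), $\sigma_{s+1}\le0.995\,\sigma_s$. Hence $|\ell_t-\ell_s|=O(\theta)\sigma_s$ for $s<t$. In frame $t$, the floor $h_s$ is therefore

$$
(\sigma_s/\sigma_t)\,\big(H_s+O(\theta)\big).\tag{5.3}
$$

In particular, $h_{t-1}$ and $h_{t-2}$ are within $O(\theta)$ of $H_t'$ and $H_t''$. Since $\sigma_t\le1$ and $\ell_t=O(\theta)$, the walls and $w$, written in frame $t$, are within $O(\theta)$ of the limiting walls and of $1-y$.

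So each prescribed basis is within $O(\theta)$ of one of 45 *limiting bases*, formed by $H_t'$, $H_t''$, and limiting walls. By (3.3) and Propositions 3.1 and 3.2(a), a limiting basis is nonsingular, has the vertex $(\xi_t,-Z)$, and yields a cut in which $\hat z$ has coefficient $2/\alpha$. By (3.4) and Proposition 3.3(b), all its multipliers are positive, except that an end wall has multiplier zero.

For small $\theta$, nonsingularity and the positive multipliers persist, and the vertex moves by $O(\theta)$. This gives the inequalities in (b). It also gives (c), since the quantities there are obtained by inverting a nonsingular matrix, taking maxima, and dividing by numbers bounded away from zero.

We next check that the vertex of a prescribed basis is feasible.

- The walls of the other iterations are slack, because their limits are positive at $\xi_t$.
- The bounds on $x$ and the six remaining side constraints are slack, because their nominal versions hold strictly on $\{\xi_t\}\times[-104,1]$.
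- By (5.3), a floor $h_s$ with $s\le t-3$ has slack, in frame $t$, at least
$$
(\rho+\theta)^{-(t-s)}\big(H_s(\xi_t)-O(\theta)\big)-Z-O(\theta).
$$
By Proposition 3.2(c), this is positive for small $\theta$, uniformly in $s$ and $t$.

If $4\nmid t$, the vertex is thus feasible, exactly ten constraints are tight, and all multipliers are positive. This proves (a) in that case.

If $4\mid t$, there are two prescribed bases. The nominal end walls satisfy $G^++G^-=2\eta+KQ_t^\omega$, and $Q_t^\omega$ is a combination of common walls. So at each of the two vertices, the other end wall has slack $2\eta+O(\zeta)>0$. Both vertices are therefore feasible and nondegenerate. They are the ends of the edge on which the two floors and the seven common walls are tight.

At an end where $z$ is least, the end wall has a nonnegative multiplier, so that basis is optimal. Its other nine multipliers are positive, so every optimal solution lies on this edge. Every optimal vertex is then one of the two ends, which proves (a). $\square$

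**THEOREM 5.2.** For every $\varepsilon\in(0,1)$, there are $\zeta>0$ and a nonempty open set $\mathcal O$ of data of size $(n,m,k)=(9,1,321)$ with the following properties.

(a) Every LPCC in $\mathcal O$ has an optimal solution, and its relaxation has a bounded feasible region.

(b) Every LPCC in $\mathcal O$ is $\varepsilon$-stalling. Moreover, every $\zeta$-run on it is infinite, satisfies (2.3), and has $\min(y,w)\ge0.4$ at all its vertices.

(c) In every such run, the angle between the normal of the $t$-th cut and the objective vector tends to zero geometrically.

(d) $\mathcal O$ contains problems with $w=1-y$, that is, mixed 0-1 programs with one binary variable.

*Proof.* Take $\theta$ from Proposition 5.1. Choose positive $\omega,\gamma,\delta,\eta,\zeta$ in this order, each sufficiently small given its predecessors. Constants in $O(\cdot)$ may now depend on $\omega$, but not on $\gamma,\delta,\eta,\zeta$ or the round. Let $\mathcal O$ be an open neighborhood of (5.1) consisting of $\zeta$-close problems. Then (d) holds.

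*The gap.* The nominal relaxation is a polytope, so the relaxations in $\mathcal O$ are uniformly bounded. The point $(\xi^\circ,2\Gamma)$ has $y=0$ and satisfies all other inequalities strictly. This proves (a). At any feasible point, $y=0$ or $y=1+O(\zeta)$, and hence $z\ge\Gamma-O(\zeta)$. Thus

$$
\mathrm{LPCC}_{\min}\ge\Gamma-1.\tag{5.4}
$$

*The invariant.* Consider any $\zeta$-run. We claim that it reaches every $t=4i$, and that frames can be chosen so that:

1. the run is regular up to $t$ and has retained $h_{t-1}$ and $h_{t-2}$;
2. in frame $t$, these two floors have the form (4.3), with $e$ linear and $\|r\|\le\delta$;
3. for $j=0,\dots,8$, the number $e_j\equiv e(\bar u_j)/\gamma$ satisfies

$$
|e_j|\le1.1+0.1\,\big((i-1-j)\bmod9\big).\tag{5.5}
$$

For $i=0$, take $\sigma_s=\rho^s$ for $s=-2,-1,0$. Choose $\ell_{-2}=\ell_{-1}=\ell_0=O(\zeta)$ so that $e$ has no constant term. Then $e$ and $r$ are $O(\zeta)$, and the claim holds.

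Assume the claim for some $i$. Then $|e_j|\le1.9$ for all $j$. Since the $\bar u_j$ span $\Re^9$, it follows that $\|e\|=O(\gamma)$. Below, the subscript in $e_i$ is read modulo 9.

*The measurement.* By Proposition 5.1, iteration $t$ uses a prescribed basis, with some end wall $G^\beta$. Suppose for a moment that the walls are nominal and $r=0$. The common walls, $H_t'$, and $H_t''$ are all constant along $\bar u_i$. As we move along the edge in the direction $\bar u_i$, the objective $\hat z$ changes at the rate $-e(\bar u_i)$, and $G^\beta$ changes at the rate $-\beta$. So the multiplier of $G^\beta$ is $\beta e(\bar u_i)$.

By Proposition 5.1(c), the actual multiplier is $\beta e(\bar u_i)+O(\delta)$. It is nonnegative, so for $\delta$ small relative to $\gamma$,

$$
\beta e_i\ge-0.005.\tag{5.6}
$$

*The four cuts.* For $s=t,t+1,t+2$, put $\sigma_{s+1}=\rho\sigma_s$ and $\ell_{s+1}=\ell_s$. We compare the run with the ideal round that has the same $\beta$, $e$, and $r$. By Proposition 4.1, the ideal cut of iteration $s$ differs from $H_s$ by at most $\alpha\omega\|g_i\|+O(\gamma+\delta)$, which is less than $\theta/2$.

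By Proposition 5.1(c), and since $\zeta\le\eta$, the actual cut of iteration $t$ differs from the ideal one by $O(\eta)$. So the run is regular up to $t+1$. It retains $h_t$, which is new, and $h_{t-1}$, which was tight. Hence Proposition 5.1 applies at iteration $t+1$.

Repeating this argument, we find that all four iterations use prescribed bases. Their cuts, each in its own frame, are within $O(\eta)$ of the ideal cuts.

*The new frame.* Let $\mu=O(\delta)$ be as in Proposition 4.1(b), and put $\sigma_{t+4}=(1+\mu)\rho\sigma_{t+3}$. Choose $\ell_{t+4}$ so that the new tilt has no constant term. Since $e$ and $\psi_i$ are linear, $|\ell_{t+4}-\ell_{t+3}|=O(\delta)\sigma_{t+3}$. So item 1 holds at $t+4$.

By Proposition 4.1, the new residual and tilt are

$$
r^+=O(\eta),\qquad e^+=\rho^{-4}(e-\beta\gamma\psi_i)+O(\delta).
$$

As $\eta$ is small relative to $\delta$, item 2 holds.

*The tilt.* We have $\rho^{-4}<1.042$. Since $\delta$ is small relative to $\gamma$,

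$$
|e_j^+|\le1.042\,\big|\beta e_j-\psi_i(\bar u_j)\big|+0.005 .
$$

For $j\not\equiv i$, (4.1) and $|e_j|\le1.9$ give

$$
|e_j^+|\le1.042(|e_j|+0.005)+0.005\le|e_j|+0.1 .
$$

For $j\equiv i$, (5.6) gives $\beta e_i\in[-0.005,\,1.9]$. By (4.1),

$$
|e_i^+|\le1.042\cdot1.01+0.005\le1.1 .
$$

This is (5.5) for $i+1$, and the induction is complete.

*Conclusion.* The run is infinite, and Proposition 5.1(b) holds at every iteration. By (5.4),

$$
z_t-z_0\le105\le\varepsilon(\Gamma-2)\le\varepsilon\,(\mathrm{LPCC}_{\min}-z_0),
$$

which proves (b). By (5.2), $\|\nabla h_t\|=O(\sigma_t)=O(0.995^t)$, which proves (c). $\square$

**6. Random Objectives and Positive Definite Problems.** For the problems in Theorem 5.2(d), all nonbasic variables are continuous slacks. The cuts are therefore the Gomory mixed-integer cuts from the row of the only integer variable.

**COROLLARY 6.1.** Let $\varepsilon\in(0,1)$.

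(a) If data of size $(9,1,321)$ are drawn from an everywhere positive density, then the LPCC is $\varepsilon$-stalling with positive probability. If independent centered Gaussian noise is added to all data of (5.1), this probability tends to $1$ as the variance tends to $0$.

(b) There is a bounded, feasible, rational system of constraints in one binary and nine continuous variables such that, for an objective drawn uniformly from the unit sphere, the resulting program is $\varepsilon$-stalling with probability at least $1-\varepsilon$.

*Proof.* Statement (a) holds because $\mathcal O$ is an open neighborhood of (5.1).

For (b), all choices in the construction can be made rational, since rational points are dense on the circle and the other conditions are linear or open. The constraints of (5.1) are invariant under $z\mapsto4\Gamma-z$. So there is $\zeta'>0$ such that both objectives $\pm z+a^T\xi$ give $\varepsilon$-stalling programs whenever $\|a\|\le\zeta'$.

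Now write the constraints in the variable $\tilde z=Lz$. The objective $a^T\xi+b\tilde z$ is a positive multiple of one of the preceding objectives whenever $b\ne0$ and $\|a\|\le\zeta'L|b|$. The probability of this event tends to $1$ as $L\to\infty$. $\square$

Two of the families on which the pre-processor was tested in [11] have $B=0$ and $M$ positive definite. These two properties do not prevent robust failure.

**THEOREM 6.2.** Let $\varepsilon\in(0,1)$, $m\ge2$, $n\ge10$, and $k=n+311$. There is an LPCC of this size with $B=0$ and $M+M^T=2I$ such that every LPCC with sufficiently close data is $\varepsilon$-stalling. (Here the cuts are exact.)

*Proof.* In the side constraints of (5.1), replace $y$ by a new free variable $x_0$. Add $n-10$ further variables, each with a nonnegativity side constraint. Define

$$
w_1=1-2x_0+y_1+y_2,\qquad w_2=x_0-y_1+y_2,\qquad w_j=1+y_j\quad(j\ge3).
$$

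Then $B=0$ and $M+M^T=2I$. Let the vector $\tau$ consist of $w_2,y_2,\dots,y_m$ and the $n-10$ further variables. Take the objective $z+\Lambda\sum_l\tau_l$, with $\Lambda$ to be chosen.

The functions $(x,y_1,z,\tau)$ are coordinates, and the inequalities $\tau\ge0$ are among the constraints. On the face $\tau=0$ we have $x_0=y_1$ and $w_1=1-y_1$, and all other pairs are complementary. The restriction to this face is therefore (5.1), together with the slack constraints $w_j=1\ge0$ for $j\ge3$.

For a nearby problem, use the corresponding perturbed slacks as the coordinates $\tau$, and use the restriction of the objective to $\tau=0$ as the coordinate $z$. Given $\Lambda$, take the neighborhood so small that all constraints in these coordinates are within $\zeta$ of the nominal ones, and each $\tau_l$ has objective coefficient at least $\Lambda-1$. The constants in $O(\cdot)$ below do not depend on $t$ or $\Lambda$.

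We show by induction that every run stays on the face and restricts there to a run of the kind analyzed in Theorem 5.2. Scale each floor so that $z$ has coefficient $1$. Let $T_t$ be the largest absolute value of a $\tau$-coefficient among the floors present or generated before iteration $t$.

Take an optimal basis of the $t$-th LP on the face, with floor slacks $s_1,s_2$ and wall slacks $s_3,\dots,s_{10}$. Adjoin the constraints $\tau\ge0$. By Proposition 5.1(c) and $\sigma_t\le1$, the multipliers of $s_1,\dots,s_{10}$ are $O(1)$. So the multiplier of each $\tau_l$ is at least $\Lambda-O(1+T_t)$.

If this bound is positive, all optimal solutions lie on the face. By nondegeneracy, every optimal basis is then of the form just described. Only the first pair is violated, and its cut $S\ge0$, where $S$ is the left side of (2.2) minus $1$, restricts to the simple cut on the face. It remains to bound $T_t$ independently of $t$ and $\Lambda$.

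Fix $l$. The three terms of the maximum in (2.2) are the negatives of the tableau coefficients of $1$, $w_1/\bar w$, and $y_1/\bar y$. Let $Y$ be one of these three functions that attains the maximum in the column of $\tau_l$. Then

$$
S+Y=\sum_{j=1}^{10}\mu_js_j+\sum_{l'\ne l}\mu'_{l'}\tau_{l'},\qquad\mu_j\ge0 .
$$

By Proposition 5.1(c), $\mu_3,\dots,\mu_{10}$ are $O(1)$. Differentiating in the coordinates $(x,y_1,z,\tau)$ gives

$$
\frac{\partial S}{\partial z}=\mu_1+\mu_2+O(1),\qquad\Big|\frac{\partial S}{\partial\tau_l}\Big|\le(\mu_1+\mu_2)T_t+O(1).
$$

The coefficient of $\hat z$ in $S$ is close to $2/\alpha$, so $1/(\partial S/\partial z)=O(\sigma_t)$. Hence

$$
1+T_{t+1}\le\big(1+O(\sigma_t)\big)(1+T_t).
$$

Since $\sigma_t\le0.995^t$, the $T_t$ are bounded by a constant independent of $\Lambda$. A sufficiently large $\Lambda$ completes the induction, and so $-104\le z_t\le1$ for all $t$.

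Finally, the LPCC has a feasible point on the face. On its relaxation, $x$, $y_1$, and $z$ are $O(1+\|\tau\|_1)$. If $y_1w_1=0$, the argument for (5.4) gives $z\ge\Gamma-1-O(\|\tau\|_1)$. For large $\Lambda$, the objective is therefore at least $\Gamma-1$ at every feasible point. The feasible region is a finite union of polyhedra, so the minimum is attained, and (2.3) follows as before. $\square$

**Concluding remarks.** A single generic perturbation of the data does not ensure convergence of the simple-cut method, or of Gomory's mixed-integer cuts with a continuous objective, even when one branching would solve the problem. The dual degeneracy that failure requires need not be present in the data, because the cuts can create it.

Three questions remain open here. We have not estimated the size of $\mathcal O$ or the probability of failure under the generators of [11]. We do not know the least dimension in which failure on an open set occurs. Nor do we know whether a fresh objective perturbation of fixed size at every iteration restores convergence.
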